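\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Optimal sampling of non-ergodic Ornstein--Uhlenbeck processes]
{Optimal sampling of non-ergodic Ornstein--Uhlenbeck processes driven by general Gaussian processes}
\author{Claude}
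\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the drift $\theta>0$ of a non-ergodic Ornstein--Uhlenbeck process $X$ can be estimated from $n$ observations in $[0,T]$. The noise is Gaussian, and the mixed derivative of its covariance differs by at most $C(st)^{H-1}$ from that of fractional Brownian motion (fBm) with $H\neq\frac12$. The limit of $e^{-\theta T}X_T$ is assumed non-degenerate. For fixed $n\ge2$ and $T\to\infty$, the local minimax error over all estimators and all sequential choices of observation times is $e^{-\theta T}$ times a Cauchy variable. For general noise a bounded initial interval of times is excluded; for fBm nothing is excluded. The squared Cauchy scale is proportional to a number $V_n$ that depends only on $n$ and $H$. It decreases to a limit $V_\infty$, which is $\sin(\pi H)$ times the value for least squares on the whole path. Our main result is
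\[
V_n-V_\infty\sim K_H\,n^{-\max(H+1/2,\,2H)},
\]
with $K_H$ given by an explicit variational problem. The best equidistant design loses order $n^{-1/2}$ for every $H\ne\frac12$. Optimal designs occupy a window of length of order $n^{H+1/2}$ when $H<\frac12$, and of order $n$ when $H>\frac12$. Under long memory they are therefore not high-frequency designs.
\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be the Ornstein--Uhlenbeck process defined by
\begin{equation}\label{model}
\dif X_t=\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
where $G$ is a continuous centred Gaussian process and $\theta>0$ is unknown. We ask how well $\theta$ can be estimated when only $n$ values of $X$ on $[0,T]$ may be recorded, and at which times they should be taken.

In the ergodic case $\theta<0$, drift estimation with fBm noise was studied in \cite{KL,HN}. Chen and Zhou \cite{CZ} treated a class of noises defined by comparing the mixed derivative of the covariance with that of fBm.

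In the non-ergodic case, the least squares estimator (LSE) based on the whole path converges at rate $e^{\theta T}$ to a Cauchy law. This was proved in \cite{BEO} for fBm with $H>\frac12$, and in \cite{EEO} under general conditions on $G$. For fBm, the maximum likelihood estimator improves the Cauchy scale by the factor $\sqrt{\sin\pi H}$ \cite{Tan,TXY}. The discretised LSEs of \cite{EAA} use a growing equidistant grid with vanishing step. They are $\sqrt T$-consistent under conditions on the step, but lose the exponential rate. Cauchy limits for the autoregressive LSE on growing equidistant grids appear in \cite{WY,JPXYY}. Lu \cite{Lu} derived the conditions of \cite{EEO,EAA} from a single hypothesis on the covariance, which we use in integrated form.

\begin{hyp}\label{hyp}
For some $H\in(0,\frac12)\cup(\frac12,1)$, the covariance $R(s,t)=E(G_sG_t)$ satisfies
\[
R(s,t)=R_H(s,t)+\int_0^s\!\!\int_0^t\Phi(u,v)\,\dif v\,\dif u,\qquad |\Phi(u,v)|\le C'_H(uv)^{H-1},
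\]
where $R_H(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$.
\end{hyp}

These papers analyse particular estimators under prescribed observation schemes. They do not say how much of the gap between discrete and continuous observation is unavoidable. For linear regression on a bounded interval, the corresponding question is the design problem of Sacks and Ylvisaker \cite{SY1,SY3}. It was solved for noise of integer smoothness by Ritter \cite{Rit}. For noise that is locally like fBm, Stein \cite{Ste} computed the error of regular designs, which is of order $n^{-1-2H}$. We shall see that this order cannot be attained in model \eqref{model}.

The solution of \eqref{model} is $X_t=e^{\theta t}\zeta_t$, where $\zeta_t=\int_0^te^{-\theta s}\dif G_s$. Put $\sigma(\theta)^2=E\zeta_\infty^2$. When $\sigma(\theta)>0$, the limit theorem of \cite{EEO,Lu} for the LSE $\tilde\theta_T=X_T^2/(2\int_0^TX_s^2\dif s)$ reads
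\begin{equation}\label{lse}
e^{\theta T}(\tilde\theta_T-\theta)\xrightarrow{law}\kappa(V_{LS})\,\mathcal C,\qquad
\kappa(V):=\frac{\theta^{1-H}\sqrt V}{\sigma(\theta)},\qquad V_{LS}=2\Gamma(2H+1),
\end{equation}
where $\mathcal C$ is standard Cauchy.

We now define our estimators. For a positive even function $\gamma$, write $\|\nu\|_\gamma^2=\frac1{2\pi}\int_\R\gamma(\xi)|\hat\nu(\xi)|^2\dif\xi$, where $\hat\nu(\xi)=\int e^{-i\xi u}\nu(\dif u)$. With $c_H=\Gamma(2H+1)\sin\pi H$, let
\[
g_0(\xi)=c_H|\xi|^{1-2H},\qquad g(\xi)=\frac{c_H|\xi|^{1-2H}}{1+\xi^2},\qquad g_\infty(\xi)=c_H|\xi|^{-1-2H}.
\]
A finite sum $\mu=\sum_jw_j\delta_{u_j}$, with $u_j\ge0$ and $w_j\in\R$, is called \emph{admissible} if
\[
\ell_0(\mu):=\sum_jw_je^{-u_j}=0,\qquad \ell_1(\mu):=\sum_jw_ju_je^{-u_j}=1.
\]
Given an admissible $\mu$ and a preliminary value $\bar\theta_T$, define
\begin{equation}\label{est}
\hat\theta^\mu_T=-\bar\theta_T\sum_jw_je^{-u_j}\log\big|X_{T-u_j/\bar\theta_T}\big|.
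\end{equation}
One additional observation provides such a value:
\begin{equation}\label{pilot}
\bar\theta_T=\max\big\{T^{-1/2},\ 2T^{-1}\log|X_{T/2}|\big\}.
\end{equation}
Finally, for $n\ge2$ set
\[
V_n=\inf\{\|\mu\|_g^2:\ \mu\text{ is admissible and has at most }n\text{ atoms}\}.
\]

\begin{theorem}\label{thmA}
Assume Hypothesis \ref{hyp} and $\sigma(\theta)>0$, and let $\mu$ be admissible. Let the true drift be $\theta_T$, with $|\theta_T-\theta|\le Te^{-\theta T}$. Let $\bar\theta_T$ be given by \eqref{pilot} or be equal to $\theta$. Then, as $T\to\infty$,
\[
e^{\theta T}(\hat\theta^\mu_T-\theta_T)\xrightarrow{law}\kappa(\|\mu\|_g^2)\,\mathcal C .
\]
\end{theorem}

An \emph{$n$-point procedure} on an interval selects $n$ times in that interval one after another, and then returns a measurable function $\hat\theta$ of the data. Each time may depend measurably on the values already seen, and the times need not increase. The procedure may use the law of $G$.

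\begin{theorem}\label{thmB}
Assume Hypothesis \ref{hyp} and $\sigma(\theta)>0$, and let $n\ge2$. There is $t_*=t_*(G,\theta,n)<\infty$ such that, for every $r>0$,
\[
\lim_{T\to\infty}\ \sup_{\hat\theta}\ \inf_{|\vartheta-\theta|\le Te^{-\theta T}}
P_\vartheta\big(e^{\theta T}|\hat\theta-\vartheta|\le r\big)=P\big(\kappa(V_n)|\mathcal C|\le r\big),
\]
where the supremum is over all $n$-point procedures on $[t_*,T]$. One can take $t_*=0$ if $R-cR_H$ is non-negative definite for some $c>0$, and in particular for fBm.
\end{theorem}

Thus $V_n$ measures the best accuracy available from $n$ observations. To describe its behaviour, put
\[
f_0(x)=\frac{2x^{-1/2-H}}{\Gamma(\frac12-H)}\quad(x>0),\qquad
\EE_\gamma(h)=2\sum_{k\ge1}\gamma(2\pi kh),\qquad \lambda_H=\EE_{g_\infty}(1),
\]
with the conventions $\EE_\gamma(0)=\infty$ and $0\cdot\infty=0$. For $H>\frac12$ define
\begin{equation}\label{Kplus}
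K_H=\inf\Big\{\int_0^\infty f_0(x)^2\,\EE_g(h(x))\,\dif x:\ h\ge0,\ \int_0^\infty h\le1\Big\}.
\end{equation}
For $H<\frac12$ define
\begin{equation}\label{Kminus}
K_H=\inf_F\Big\{\|F\|_{g_0}^2+\lambda_H\Big(\int_0^\infty|f_0+F|^{1/(1+H)}\dif x\Big)^{2+2H}\Big\},
\end{equation}
where $F$ runs over the functions in the homogeneous Sobolev space $\dot H^{1/2-H}(\R)$ that vanish on $(-\infty,0)$. The following is our main result.

\begin{theorem}\label{thmC}
Let $H\in(0,\frac12)\cup(\frac12,1)$. Then $0<K_H<\infty$, the sequence $V_n$ decreases to $V_\infty:=2\Gamma(2H+1)\sin\pi H$, and
\[
V_n-V_\infty\sim
\begin{cases}K_H\,n^{-H-1/2},& H<\frac12,\\ K_H\,n^{-2H},& H>\frac12.\end{cases}
\]
\end{theorem}

The next theorem locates the optimal times and compares them with equidistant ones. Let $V_n^{eq}$ be the infimum of $\|\mu\|_g^2$ over admissible $\mu$ carried by an arithmetic progression of $n$ terms in $[0,\infty)$, with any origin and any step.

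\begin{theorem}\label{thmD}
Let $H\in(0,\frac12)\cup(\frac12,1)$ and $L_n=n^{\min(H+1/2,\,1)}$.
\begin{enumerate}
\item Let $\mu_n$ be admissible, with at most $n$ atoms $u_{n,j}$, and suppose that $\|\mu_n\|_g^2-V_\infty\sim V_n-V_\infty$. Put $\pi_n=n^{-1}\sum_j\delta_{u_{n,j}/L_n}$.

If $H>\frac12$, then $\pi_n$ converges weakly to $h_*(x)\dif x$, where $h_*$ is the unique minimiser in \eqref{Kplus}. It is a probability density, and $x^{-1-2H}\EE_g'(h_*(x))$ is a.e.\ constant.

If $H<\frac12$, then $(\pi_n)$ is tight. Each limit point is a probability measure with density proportional to $|f_0+F|^{1/(1+H)}$, for some minimiser $F$ in \eqref{Kminus}.
\item There are $c,C>0$ such that $cn^{-1/2}\le V_n^{eq}-V_\infty\le Cn^{-1/2}$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{example}
For fBm, $\sigma(\theta)^2=H\Gamma(2H)\theta^{-2H}$, so $\kappa(V_\infty)=2\theta\sqrt{\sin\pi H}$. This is the scale of the maximum likelihood estimator based on the whole path \cite{Tan,TXY}. Theorem \ref{thmC} therefore gives the cost of replacing the path by $n$ of its values.
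\end{example}

\begin{example}
Sub-fractional Brownian motion satisfies Hypothesis \ref{hyp}, with $\Phi(s,t)=H(1-2H)(s+t)^{2H-2}$. So does $2^{(K-1)/2}$ times bi-fractional Brownian motion with parameters $(H',K)$, where $H=H'K\neq\frac12$; compare \cite{Lu}. Under the hypothesis, $\sigma^2$ is analytic on $(0,\infty)$, and it is not identically zero because the Laplace transform is injective. Its zeros are thus isolated. For self-similar noise, such as these two, $\sigma(\theta)=\theta^{-H}\sigma(1)$ has no zeros.
\end{example}

\begin{remark}
Since $V_\infty<V_{LS}$, finitely many observations do asymptotically better than the LSE on the whole path. For $H\ge\frac45$ three are enough, including the one in \eqref{pilot}. Indeed, take $d=1-H$ and $f=d^{-1}e^u\one_{[0,d]}$. Then $\mu=f-f'=(e^d\delta_d-\delta_0)/d$ is admissible. The increments of fBm are positively correlated for $H>\frac12$, so
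\[
\|\mu\|_g^2=\|f\|_{g_0}^2\le(e/d)^{2d}\le(5e)^{2/5}<2.85<V_{LS}.
\]
\end{remark}

\begin{remark}
The exponents in Theorem \ref{thmC} come from the distant past. The optimal continuous weight $\varphi_*$ of Lemma \ref{phistar} decays only like $u^{-1/2-H}$. Hence the integral $\int|\varphi_*|^{1/(1+H)}$, which would give the constant in a Sacks--Ylvisaker formula, diverges. For $H<\frac12$, part of this tail is given up, at the cost $\|F\|_{g_0}^2$. For $H>\frac12$, it is sampled with spacings of order one, so the whole spectral density $g$ enters $K_H$.

Throughout, $T\to\infty$ is taken before $n\to\infty$. Choosing the optimal $\mu$ requires $H$, but not $\Phi$.
\end{remark}

\section{Preliminary}

Let $f$ be a function of bounded variation on $[0,\infty)$, extended by zero, which either has compact support or is a decaying exponential near infinity. Put $G(f)=\int f\,\dif G=-\int G\,\dif f$ and $\langle f,k\rangle_\HH=E[G(f)G(k)]$. The same product for fBm is denoted by $\langle\cdot,\cdot\rangle_{\HH_1}$. The spectral representation of fBm gives $\|f\|_{\HH_1}=\|f\|_{g_0}$; see \cite{PT}. As in \cite{CZ,Lu}, Hypothesis \ref{hyp} and Fubini's theorem yield
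\begin{equation}\label{pert}
|\langle f,k\rangle_\HH-\langle f,k\rangle_{\HH_1}|\le C'_H\int|f(s)|s^{H-1}\dif s\int|k(t)|t^{H-1}\dif t .
\end{equation}
We also use two elementary bounds:
\begin{align}
\|f\|_{\HH_1}&\le r^H\,\mathrm{TV}(f) &&\text{if $f$ is supported in an interval of length $r$},\label{tv}\\
|\langle f,k\rangle_{\HH_1}|&\le r^{2H-2}\|f\|_{L^1}\|k\|_{L^1} &&\text{if the supports are at distance $r>0$}.\label{far}
\end{align}
Here $\mathrm{TV}$ is the total variation on $\R$. The first bound is Minkowski's inequality. The second follows from $\partial_s\partial_tR_H=H(2H-1)|t-s|^{2H-2}$ for $s\ne t$. If $\mu=\sum w_j\delta_{u_j}$ and $t_j=T-u_j/\theta$, taking Fourier transforms gives
\begin{equation}\label{iso}
\Big\|\sum_jw_je^{-\theta(\cdot-t_j)}\one_{[t_j,\infty)}\Big\|_{\HH_1}=\theta^{-H}\|\mu\|_g .
\end{equation}

For every weight $\gamma$ used below, $1/\gamma$ is locally integrable and has polynomial growth. The real tempered distributions $\nu$ with $\hat\nu\in L^2(\gamma)$ therefore form a Hilbert space $\KK_\gamma$, and
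\begin{equation}\label{dual}
|\nu(\psi)|\le\|\nu\|_\gamma\|\psi\|_{1/\gamma}\qquad\text{for Schwartz functions }\psi .
\end{equation}
We extend $\ell_0,\ell_1$ to continuous functionals on $\KK_g$ by pairing with Schwartz functions that equal $e^{-u}$ and $ue^{-u}$ on $[-1,\infty)$. Since $g$ is integrable, $u\mapsto\delta_u$ is continuous in $\KK_g$.

\begin{lemma}\label{phistar}
Let $k(u)=2u_+^{1/2-H}/\Gamma(\frac32-H)$ and $f_*(u)=k(u)-\int_0^ue^{v-u}k(v)\dif v$, both being zero for $u\le0$. Let $\varphi_*=f_*-f_*'$, as a distribution on $\R$. Then $\ell_0(\varphi_*)=0$, $\ell_1(\varphi_*)=1$, and
\begin{equation}\label{pyth}
\|\mu\|_g^2=V_\infty+\|\mu-\varphi_*\|_g^2\qquad\text{for every admissible }\mu .
\end{equation}
On $(0,\infty)$ we have $\varphi_*\sim-f_0$ at $0$, $\varphi_*\sim f_0$ at $\infty$, and
\begin{equation}\label{fbound}
|f_*(u)|+u|f_*'(u)|\le Cu^{-H}\min(u,1/u)^{1/2}.
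\end{equation}
\end{lemma}

\begin{proof}
On $(0,\infty)$ we have $f_*'+f_*=k'=f_0$, so $\varphi_*=2f_*-f_0$. Near $0$, $f_*\sim k$. Solving the differential equation gives $f_*(u)=f_0(u)(1+O(1/u))$ as $u\to\infty$. This proves the pointwise assertions.

The Laplace transform of $f_*$ is $2p^{H-1/2}/(1+p)$. Integration by parts gives $\ell_0(\varphi_*)=0$ and $\ell_1(\varphi_*)=\int f_*e^{-u}\dif u=1$. With $p=i\xi$ we have $\hat\varphi_*=2p^{H-1/2}(1-p)/(1+p)$, so $\|\varphi_*\|_g^2=2c_H=V_\infty$. For $u\ge0$, closing the contour in the right half-plane gives
\[
\langle\delta_u,\varphi_*\rangle_g=\frac{2c_H}{2\pi i}\int_{-i\infty}^{i\infty}\frac{p^{1/2-H}e^{-pu}}{(1-p)^2}\,\dif p
=2c_H\big(u+H-\tfrac12\big)e^{-u}.
\]
Hence $\langle\mu,\varphi_*\rangle_g=2c_H$ for admissible $\mu$, and \eqref{pyth} follows.
\end{proof}

In particular $V_n\ge V_\infty>0$.

We next recall a standard fact about sequential observation of Gaussian processes; compare \cite{TWW}. We may assume that a procedure uses distinct positive times, since a redundant observation can be replaced by a new one that is then ignored. Suppose that a continuous Gaussian process has a density $p_\tau$ at each tuple $\tau$ of $n$ distinct permitted times. Let $\tau(x)$ be the times that the procedure selects when it sees the values $x\in\R^n$. Successive conditioning shows that
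\begin{equation}\label{seq}
\text{the data have density }x\mapsto p_{\tau(x)}(x),
\end{equation}
and that the standardised one-step prediction errors are independent $N(0,1)$ variables.

\begin{lemma}\label{compare}
Consider two continuous centred Gaussian processes with invertible covariance matrices $\Sigma_\tau,\Sigma'_\tau$. Suppose that $(1-\eta)\Sigma_\tau\le\Sigma'_\tau\le(1+\eta)\Sigma_\tau$ for all such $\tau$, where $\eta\le\frac12$. Then, for every $n$-point procedure, the two laws of the data are at total variation distance at most $Cn\eta$.
\end{lemma}

\begin{proof}
Let $p,p'$ be the densities \eqref{seq}. Then $|\log(p'/p)(x)|\le C\eta(n+x^\top\Sigma_{\tau(x)}^{-1}x)$. The quadratic form is the sum of the squared standardised prediction errors, so it has mean $n$ under $p$. The distance equals $E_p(1-p'/p)_+\le E_p|\log(p'/p)|$.
\end{proof}

Below, $c$ and $C$ denote positive constants that may change between occurrences. For a random variable, $\|\cdot\|$ is the $L^2(\Omega)$ norm.

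\section{Proof of Theorem \ref{thmA} and Theorem \ref{thmB}}

For $I=[a,b)$ with $0\le a<b\le\infty$, put
\[
l_I=\min(1,b-a),\qquad e_I(s)=l_I^{-H}e^{-\theta(s-a)}\one_I(s).
\]

\begin{lemma}\label{incr}
Assume Hypothesis \ref{hyp}. Let $I,I'$ have left endpoints $a,a'$. With constants that are locally uniform in $\theta>0$:
\begin{enumerate}
\item $\|e_I\|_\HH\le C$, and $|\langle e_I,e_{I'}\rangle_\HH-\langle e_I,e_{I'}\rangle_{\HH_1}|\le C(1+a)^{H-1}(1+a')^{H-1}$;
\item $|\langle e_I,e_{I'}\rangle_\HH|\le C(1+|a-a'|)^{H-1}$;
\item $\|\sum_jy_je_{I_j}\|_{\HH_1}\ge c\max_j|y_j|$ for disjoint intervals $I_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cutting $I$ into pieces of length at most one and using \eqref{tv} gives $\|e_I\|_{\HH_1}\le C$. Also $\|e_I\|_{L^1}\le C$ and $\int e_I(s)s^{H-1}\dif s\le C(1+a)^{H-1}$. So (1) follows from \eqref{pert}.

For (2), let $r=a'-a\ge2$. The part of $e_I$ to the right of $a+r/2$ has $\HH_1$-norm at most $Ce^{-\theta r/2}$. Apply \eqref{far} to the remaining part, and then use (1).

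For (3), fix a non-zero $\psi\ge0$ in $C_c^\infty(0,1)$. Let $\psi_j=\psi((\cdot-a_j)/l_{I_j})$, where $a_j$ is the left endpoint of $I_j$. Then $|\int\psi_j\sum_iy_ie_{I_i}|\ge c|y_j|l_{I_j}^{1-H}$, while $\|\psi_j\|_{1/g_0}=Cl_{I_j}^{1-H}$. Apply \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Put $U_t=\int_t^\infty e^{-\theta_T(s-t)}\dif G_s$, so that $X_t=e^{\theta_Tt}U_0-U_t$. Fix $M>\max_j u_j$. By Lemma \ref{incr}(1), $\|U_t-U_{t'}\|\le C|t-t'|^H$. Hence the Gaussian processes $(U_{T-u/\theta})_{0\le u\le M}$ are tight in $C[0,M]$. By Lemma \ref{incr}(1), (2) and \eqref{iso},
\[
\big(U_0,\ (U_{T-u/\theta})_{0\le u\le M}\big)\xrightarrow{law}\big(\sigma(\theta)N,\ \theta^{-H}Z\big).
\]
Here $N$ is standard normal, and $Z$ is an independent centred Gaussian process with covariance $\langle\delta_u,\delta_v\rangle_g$. In particular, \eqref{pilot} converges to $\theta$ in probability.

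Let $t_j=T-u_j/\bar\theta_T$. Admissibility gives the exact identity
\[
\hat\theta^\mu_T-\theta_T=-\bar\theta_T\sum_jw_je^{-u_j}\log\big|1-e^{-\theta_Tt_j}U_{t_j}/U_0\big|.
\]
Since $e^{\theta T-\theta_Tt_j}\to e^{u_j}$ in probability, $e^{\theta T}(\hat\theta^\mu_T-\theta_T)$ converges in law to
$\theta^{1-H}\sum_jw_jZ_{u_j}/(\sigma(\theta)N)$. This variable has the stated law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Apply Theorem \ref{thmA} with $\bar\theta_T=\theta$ and $\|\mu\|_g^2$ close to $V_n$. It shows that the lower limit is at least the stated value. We now bound the upper limit.

Write $\eps=e^{-\theta T}$ and $v=\theta^{1-H}\sqrt{V_n}$. Consider deterministic times $0=t_0<t_1<\dots<t_n\le T$ with $t_1\ge t_*$, and let $I_j=[t_{j-1},t_j)$. For a path $Y$ with $Y_0=0$, put
\[
\nabla_jY=l_{I_j}^{-H}e^{\theta t_{j-1}}(Y_{t_j}-Y_{t_{j-1}}).
\]
The vector $\nabla Y$ is an invertible linear function of $(Y_{t_j})_{1\le j\le n}$. Set
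\[
W_j=\nabla_j\zeta=G(e_{I_j}),\qquad
b_j=\eps\, l_{I_j}^{-H}e^{\theta t_{j-1}}|I_j|\le e^{-\theta(T-t_{j-1})}\max(1,T-t_{j-1}).
\]
All estimates below are uniform in the times $t_j$.

\emph{Step 1. For a suitable $t_*$,}
\begin{equation}\label{nd}
\|y\cdot W\|\ge c|y|,\qquad y\in\R^n .
\end{equation}
If $R-cR_H$ is non-negative definite, this holds with $t_*=0$ by Lemma \ref{incr}(3). In general, let $t_*\to\infty$. The variance of $W_1=\zeta_{t_1}$ tends to $\sigma(\theta)^2>0$, and its covariances with $W_2,\dots,W_n$ tend to $0$ by Lemma \ref{incr}(2). By Lemma \ref{incr}(1) and (3), the smallest eigenvalue of the covariance matrix of $W_2,\dots,W_n$ stays bounded below. So \eqref{nd} holds for large $t_*$.

\emph{Step 2. As $T\to\infty$, uniformly in $y\in\R^n$ and $\lambda\in\R$,}
\begin{equation}\label{info}
v\,|y\cdot b|\le\|y\cdot W+\lambda\zeta_\infty\|+o(1)(|y|+|\lambda|).
\end{equation}
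It suffices to prove this along sequences with $|y|+|\lambda|=1$ for which, for some fixed $k\ge1$, $T-t_{j-1}$ tends to infinity when $j\le k$ and is bounded when $j>k$. Let $y'$ be $y$ with its first $k$ coordinates replaced by zero. Then $y\cdot b=y'\cdot b+o(1)$. Since $\zeta_\infty=G(e_{[0,\infty)})$, Lemma \ref{incr}(1) and (2) give
\[
\|y\cdot W+\lambda\zeta_\infty\|\ge\Big\|\sum_jy_j'e_{I_j}\Big\|_{\HH_1}-o(1).
\]
As $y_1'=0$, we can write $y'\cdot\nabla Y=\sum_{j=1}^nc_jY_{t_j}$ with $\sum_j c_j=0$. Let $\mu=\sum_jc_je^{-\theta t_j}\delta_{\theta(T-t_j)}$. Then $\ell_0(\mu)=0$ and $\ell_1(\mu)=-\theta\,y'\cdot b$. Moreover $\sum_j y_j'e_{I_j}(s)=-\sum_j c_je^{-\theta s}\one_{[t_j,\infty)}(s)$. By \eqref{iso} and the definition of $V_n$,
\[
\Big\|\sum_jy_j'e_{I_j}\Big\|_{\HH_1}=\theta^{-H}\|\mu\|_g\ge\theta^{-H}\sqrt{V_n}\,|\ell_1(\mu)|=v\,|y'\cdot b| .
\]
This proves \eqref{info}.

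\emph{Step 3. Reduction to a conditional shift model.}
Fix $\alpha\in\R$. Under the drift $\theta+\alpha\eps$, the process $Y^\alpha_t=e^{-\theta t}X_t$ satisfies $Y^\alpha_t=\zeta_t+\alpha\eps\int_0^tY^\alpha_s\dif s$. Gronwall's inequality gives $\|Y^\alpha_s-\zeta_\infty\|\le C_\alpha(e^{-\theta s}+\eps T)$ on $[0,T]$. Consequently
\[
\|\nabla_jY^\alpha-W_j-\alpha b_j\zeta_\infty\|\le C_\alpha\eps T .
\]
Let $Q=y\cdot(W+\alpha b\zeta_\infty)$. By \eqref{info}, $|y\cdot b|\le C\|Q\|+o(|y|)$. Together with \eqref{nd}, this gives $\|Q\|\ge c_\alpha|y|$ for large $T$.

Take $\delta>0$ and a standard normal $N$ independent of $G$. Put
\[
\Xi=\zeta_\infty+\delta N,\qquad \tilde Y^\alpha_t=\zeta_t+\alpha\eps t\,\Xi .
\]
Then $\nabla\tilde Y^\alpha=W+\alpha b\,\Xi$. So both $\|y\cdot\nabla Y^\alpha\|$ and $\|y\cdot\nabla\tilde Y^\alpha\|$ differ from $\|Q\|$ by at most $(C_\alpha\delta+o(1))\|Q\|$. By Lemma \ref{compare}, the data that any procedure collects from $Y^\alpha$ and from $\tilde Y^\alpha$ have laws at total variation distance at most $\min(1,C_\alpha\delta)+o(1)$.

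\emph{Step 4. The Bayes bound.}
The conditional covariance matrix $\Sigma$ of $W$ given $\Xi$ satisfies
\[
y^\top\Sigma y=\min_\lambda\big\{\|y\cdot W+\lambda\zeta_\infty\|^2+\lambda^2\delta^2\big\}.
\]
By \eqref{nd}, the minimising $\lambda$ satisfies $|y|+|\lambda|\le C_\delta(y^\top\Sigma y)^{1/2}$. Thus $\Sigma$ is invertible, and \eqref{info} yields $b^\top\Sigma^{-1}b\le v^{-2}+o(1)$.

Give $\alpha$ the prior $N(0,M^2)$, independently of $(G,N)$, and run the procedure on $\tilde Y^\alpha$. Apply \eqref{seq} conditionally on $\Xi$. The posterior of $\alpha$ given $\Xi$ and the data is normal with precision $M^{-2}+\Xi^2b^\top\Sigma^{-1}b$, evaluated at the times actually selected. So, for $\hat\alpha=(\hat\theta-\theta)/\eps$,
\[
P(|\hat\alpha-\alpha|\le r)\le P\big(|N'|\le r\sqrt{M^{-2}+\Xi^2v^{-2}}\big)+o(1),
\]
where $N'$ is an independent standard normal variable.

Now take any family of procedures indexed by $T$. The prior mass of $\{|\alpha|>T\}$ tends to zero, so the infimum in the theorem is at most the prior average plus $o(1)$. Use Step 3 and dominated convergence, letting $T\to\infty$, then $\delta\to0$, then $M\to\infty$. The upper limit is at most $P(v|N'|\le r|\zeta_\infty|)=P(\kappa(V_n)|\mathcal C|\le r)$.
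\end{proof}

If only deterministic equidistant times are allowed, the measure $\mu$ in Step 2 is carried by an arithmetic progression. Theorem \ref{thmB} then holds with $V_n^{eq}$ in place of $V_n$.

\section{Proof of Theorem \ref{thmC} and Theorem \ref{thmD}}

By \eqref{pyth}, the task is to approximate $\varphi_*$ by $n$ atoms with arbitrary real weights. We first prove matching local lower and upper bounds. In them, $\gamma$ stands for $g_\infty$ (for any $H$) or for $g$ (only when $H>\frac12$).

Each such $\gamma$ decreases on $(0,\infty)$ from $\gamma(0+)=\infty$, and $\xi^4\gamma(\xi)$ increases from $0$. Each is also a mixture
\begin{equation}\label{mix}
\gamma(\xi)=\int_{(0,\infty)}\gamma_a(\xi)\,\rho(\dif a),\qquad\gamma_a(\xi)=(\xi^2+a^2)^{-2},\qquad\rho\ge0 .
\end{equation}
For $g_\infty$, take $\rho(\dif a)=Ca^{2-2H}\dif a$. For $g$, put $x=\xi^2$ in
\[
\frac{x^{1/2-H}}{1+x}=C\int_0^\infty\frac{s^{1/2-H}\,\dif s}{(x+s)(x+1)}
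=C\int_0^\infty\!\!\int_0^1\frac{s^{1/2-H}\,\dif t\,\dif s}{(x+ts+1-t)^2}.
\]
Proving optimality for each component of a mixture is the idea behind universal optimality \cite{CK}. For $\gamma_a$ we decouple the gaps between atoms by also prescribing first derivatives, a device of Sacks and Ylvisaker \cite{SY3} and Wahba \cite{Wah}.

\begin{lemma}\label{cell}
The function $m(d)=4(\cosh d-1)/(\sinh d+d)$ is strictly concave on $(0,\infty)$ and increases from $0$ to $4$. Moreover
\begin{equation}\label{poisson}
\frac ha\,m\Big(\frac ah\Big)=\frac1{1+a^4\EE_{\gamma_a}(h)},\qquad a,h>0 .
\end{equation}
On any interval of length $d$ there is a smooth function $v$, with $v=1$ and $v'=0$ at both ends, such that $v$ and $y=v-v''$ satisfy
\[
0\le v\le2,\qquad 0\le y\le2,\qquad|v'|\le8,\qquad\int v=\int y=\int y^2=m(d).
\]
\end{lemma}

\begin{proof}
We have $m'(d)=4s/(1+s)^2$, where $s=\sinh(d)/d>1$ is increasing in $d$. This gives the first assertion. Poisson summation for $\frac14(1+|x|)e^{-|x|}$, whose Fourier transform is $\gamma_1$, gives $\sum_{k\in\mathbb Z}\gamma_1(2\pi k/d)=d/m(d)$. This is \eqref{poisson}.

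On $[-b,b]$, with $b=d/2$, take
\[
v(x)=\frac{(\sinh b+b\cosh b)\cosh x-x\sinh x\sinh b}{\sinh b\cosh b+b},\qquad
y(x)=\frac{2\sinh b\cosh x}{\sinh b\cosh b+b}.
\]
The boundary values, the three integrals and $0\le y\le2$ follow by direct computation. The maximum principle for $v-v''=y$ with Neumann conditions gives $0\le v\le2$. Finally $|v'|\le\int(v+y)\le8$.
\end{proof}

\begin{proposition}\label{lower}
Let $\mu_n$ be a signed measure on a set $A_n$ of at most $n$ points. Suppose that $n^{-1}\sum_{x\in A_n}\delta_x$ converges vaguely to $\pi$, and let $h$ be the density of the absolutely continuous part of $\pi$. Let $\varphi_n\to\varphi$ in $L^1_{loc}(0,\infty)$. If the tempered distribution $\nu_n$ coincides with $\mu_n-\varphi_n$ on $(0,\infty)$, then
\[
\liminf_{n\to\infty}\|\nu_n\|^2_{\gamma(\cdot/n)}\ge\int_0^\infty\varphi^2\,\EE_\gamma(h)\,\dif x .
\]
The same holds along subsequences.
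\end{proposition}

\begin{proof}
Passing to a subsequence, we may assume that the norms converge to a finite limit. Since $\gamma(0+)=\infty$, \eqref{dual} shows that $\nu_n\to0$ as distributions. By \eqref{mix}, Fatou's lemma and Tonelli's theorem, it suffices to prove the inequality for this sequence with $\gamma_a$ in place of $\gamma$.

Fix $a$. Let $\Lambda=1-(an)^{-2}\partial^2$ and $z_n=\Lambda^{-1}\nu_n$, so that
\[
\|\nu_n\|^2_{\gamma_a(\cdot/n)}=a^{-4}\int z_n^2 .
\]
Passing to a further subsequence, we may assume that $\int z_n^2$ converges to its lower limit and that this is finite. For $\psi\in C_c^\infty$ we have $\int z_n\psi=\nu_n(\psi)+o(1)\to0$. Hence $z_n\to0$ weakly in $L^2$.

The set $A_n\cup\mathbb Z$ cuts $\R$ into gaps. On a gap $I$, take the function of Lemma \ref{cell} with $d=an|I|$ and compress it by the factor $an$. These pieces form a function $v_n\in W^{2,\infty}(\R)$. It equals $1$ on $A_n$ and satisfies $|v_n'|\le8an$. With $y_n=\Lambda v_n$,
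\begin{equation}\label{gap}
\int_Iv_n=\int_Iy_n=\int_Iy_n^2=\frac{m(an|I|)}{an}\le\frac4{an}.
\end{equation}
Extract a subsequence along which $v_n\to\bar v$ weak-$*$ in $L^\infty$. By \eqref{gap}, the integrals of $y_n-v_n$ and $y_n^2-v_n$ over any interval are $O(1/n)$. So $y_n$ and $y_n^2$ also converge weak-$*$ to $\bar v$.

We next bound $\bar v$. Let $d\mapsto p_0+p_1d$ be a tangent line of $m$, so that $p_0,p_1\ge0$. Summing \eqref{gap} over the gaps that meet a compact interval $J$ gives $\int_J\bar v\le p_0\pi(J)/a+p_1|J|$. By Lebesgue differentiation, $\bar v\le p_0h/a+p_1$ a.e. Take the infimum over a countable dense family of tangents and use \eqref{poisson}:
\begin{equation}\label{vbar}
\bar v\le\big(1+a^4\EE_{\gamma_a}(h)\big)^{-1}\quad\text{a.e.}
\end{equation}
This includes $\bar v=0$ where $h=0$.

Let $\psi\in C_c^\infty(0,\infty)$. By mollification, $\psi v_n$ may be used as a test function in $\Lambda z_n=\mu_n-\varphi_n$. We have $\mu_n(\psi v_n)=\mu_n(\psi)$, and $\Lambda(\psi v_n)=\psi y_n+O(1/n)$ uniformly. Therefore
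\[
\int z_n\psi y_n=\nu_n(\psi)+\int\varphi_n\psi(1-v_n)+o(1)\longrightarrow\int\varphi\psi(1-\bar v).
\]
Now integrate $z_n^2\ge2z_nw_n-w_n^2$ with $w_n=\psi(y_n-\bar v)$. Since $\int z_n\psi\bar v\to0$ and $\int w_n^2\to\int\psi^2\bar v(1-\bar v)$, we get
\[
\lim\int z_n^2\ge\int(1-\bar v)(2\varphi\psi-\bar v\psi^2).
\]
By approximation, this holds for every bounded measurable $\psi$ with compact support in $(0,\infty)$. Take $\psi=\varphi/(\bar v+1/k)$ on $[1/k,k]\cap\{|\varphi|\le k\}$, and zero elsewhere. Letting $k\to\infty$ and using \eqref{vbar},
\[
\lim\int z_n^2\ge\int_0^\infty\varphi^2\,\frac{1-\bar v}{\bar v}\ge a^4\int_0^\infty\varphi^2\,\EE_{\gamma_a}(h).\qedhere
\]
\end{proof}

For a grid $x_0+d\mathbb Z$, let $\Pi$ be piecewise linear interpolation on the grid. For $\varphi\in L^2$, let $\Pi^*\varphi$ be the measure on the grid defined by $(\Pi^*\varphi)(w)=\int\varphi\,\Pi w$.

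\begin{proposition}\label{upper}
For all $\varphi\in L^2(\R)$ and $d>0$,
\begin{equation}\label{interp}
\|\varphi-\Pi^*\varphi\|_\gamma^2\le C\,\EE_\gamma(1/d)\int\varphi^2 .
\end{equation}
Next, let $J$ be a compact interval, and let $\varphi_n\to\varphi$ in $L^2(J)$, all these functions being zero outside $J$. Let $h\ge0$ with $\int_Jh\le1$, and let $\eta>0$. For large $n$ there are measures $\mu_n$ on $J$, with at most $(1+\eta)n$ atoms, such that
\[
\limsup_{n\to\infty}\|\mu_n-\varphi_n\|^2_{\gamma(\cdot/n)}\le\int_J\varphi^2\,\EE_\gamma(h)+\eta .
\]
\end{proposition}

\begin{proof}
Let $S(\xi)=\sin^2(d\xi/2)/(d\xi/2)^2$, so that $\sum_kS(\xi+2\pi k/d)=1$. For $x_0=0$,
\begin{equation}\label{alias}
\widehat{\Pi^*\varphi}(\xi)=\sum_{k\in\mathbb Z}(S\hat\varphi)(\xi+2\pi k/d).
\end{equation}
Other values of $x_0$ only multiply the terms $k\neq0$ by factors of modulus one. By the Cauchy--Schwarz inequality,
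\[
|\hat\varphi(\xi)-\widehat{\Pi^*\varphi}(\xi)|^2\le2(1-S(\xi))^2\sum_k|\hat\varphi(\xi+2\pi k/d)|^2 .
\]
So it is enough to bound $\sum_k[\gamma(1-S)^2](\xi+2\pi k/d)$ uniformly in $\xi$. The terms whose argument has modulus at least $2\pi/d$ sum to at most $\EE_\gamma(1/d)$. There are at most two others. Each of them is at most $(2\pi)^4\gamma(2\pi/d)$, because $1-S(\xi)\le d^2\xi^2$ and $\xi^4\gamma(\xi)$ increases. This proves \eqref{interp} with an absolute constant. The proof also applies to $\gamma(\cdot/n)$.

Now take grids whose steps satisfy $nd_n\to1/h_0\in(0,\infty)$. We claim that
\begin{equation}\label{lattice}
\|\varphi-\Pi_n^*\varphi\|^2_{\gamma(\cdot/n)}\to\EE_\gamma(h_0)\int\varphi^2 .
\end{equation}
We also claim that the errors for two functions on two such sequences of grids are asymptotically orthogonal if $h_0/h_0'$ is irrational.

By \eqref{interp}, it suffices to treat functions with bounded, compactly supported Fourier transforms. For large $n$ the terms of \eqref{alias} then have disjoint supports, and the squared norm equals
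\[
\frac1{2\pi}\int|\hat\varphi|^2\Big[\gamma\Big(\frac\xi n\Big)(1-S)^2+S^2\sum_{k\ne0}\gamma\Big(\frac\xi n+\frac{2\pi k}{nd_n}\Big)\Big]\dif\xi .
\]
The first summand tends to $0$ uniformly on the support, and dominated convergence gives \eqref{lattice}. Up to an arbitrarily small norm, the transform of the error lies within a bounded distance of finitely many points $2\pi k/d_n$ with $k\ne0$. If $h_0/h_0'$ is irrational, the two sets so obtained are eventually disjoint. This proves both claims.

The function $\EE_\gamma$ is continuous and decreasing. Add a small constant to $h$ and approximate the result by step functions. We obtain a partition of $J$ into finitely many intervals $J_i$, and numbers $h_i>0$ with pairwise irrational ratios, such that
\[
\sum_ih_i|J_i|<1+\eta,\qquad\sum_i\EE_\gamma(h_i)\int_{J_i}\varphi^2\le\int_J\varphi^2\EE_\gamma(h)+\eta .
\]
Divide $J_i$ into $\lfloor nh_i|J_i|\rfloor$ equal cells, apply the corresponding $\Pi^*$ to $\varphi_n\one_{J_i}$, and sum over $i$. The two claims and \eqref{interp} give the result.
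\end{proof}

The next lemma controls $\varphi_*$ near $0$ and near $\infty$. For real $N>0$, let $D_N(\varphi)$ be the infimum of $\|\varphi-\mu\|_g$ over measures $\mu$ consisting of at most $N$ atoms in $[0,\infty)$. Clearly $D_{N+N'}(\varphi+\psi)\le D_N(\varphi)+D_{N'}(\psi)$.

Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_r=\chi(\cdot/r)$ and
\[
\varphi_{\le r}=(1-\partial)(\chi_rf_*),\qquad\varphi_{>r}=\varphi_*-\varphi_{\le r},\qquad\varphi_{[r]}=\varphi_{\le r}-\varphi_{\le r/2}.
\]

\begin{lemma}\label{ends}
The distribution $\varphi_*$ lies in the closed span $\KK_+$ of $\{\delta_u:u\ge0\}$ in $\KK_g$. For all $r,N>0$,
\[
\|\varphi_{\le r}\|_g^2\le Cr,\qquad\|\varphi_{>r}\|_g^2\le C/r,\qquad D_N(\varphi_{\le r})^2\le CrN^{-1-2H}.
\]
If $H>\frac12$ and $r\ge1$, then also $D_N(\varphi_{>r})^2\le Cr^{1-2H}/N$.
\end{lemma}

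\begin{proof}
The function $\varphi_{[r]}$ is smooth and supported in $[r/2,2r]$, so it belongs to $\KK_+$. Use \eqref{fbound}, \eqref{tv} and the identity $\|f-f'\|_g=\|f\|_{g_0}$ to obtain
\begin{equation}\label{piece}
\int\varphi_{[r]}^2\le Cr^{-2H},\qquad\|\varphi_{[r]}\|_g^2\le C\min(r,1/r).
\end{equation}
The expansions $\varphi_{\le r}=\sum_{j\ge0}\varphi_{[2^{-j}r]}$ and $\varphi_{>r}=\sum_{j\ge1}\varphi_{[2^jr]}$ hold as distributions. By \eqref{piece} they converge absolutely in $\KK_g$. This proves $\varphi_*\in\KK_+$ and the first two bounds.

For $N\ge2$, apply \eqref{interp} with $\lfloor N\rfloor$ equidistant points spanning $[r/2,2r]$. For $N<2$, use the zero measure. Since $g\le g_\infty$, we get $D_N(\varphi_{[r]})^2\le CrN^{-1-2H}$. Allot $cN2^{-j/4}$ atoms to $\varphi_{[2^{-j}r]}$, with $c$ so small that the total is at most $N$. The errors are at most $Cr^{1/2}N^{-H-1/2}2^{-j/8}$, and summing them gives the third bound.

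If $H>\frac12$, then $g$ is decreasing and integrable, so $\EE_g(h)\le C/h$. The same argument gives $D_N(\varphi_{[r]})^2\le Cr^{1-2H}/N$ for $r\ge1$. Allot $cN2^{-j(H-1/2)}$ atoms to $\varphi_{[2^jr]}$ and sum the errors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Put $\beta=\max(H+\frac12,2H)$, $q=1/(1+H)$ and $L=L_n$. Note that $Ln^\beta=n^{1+2H}$. For a distribution $\nu$, let $\nu^L(x)=L^{1/2+H}\nu(Lx)$. Then
\begin{equation}\label{scale}
L^{2H}\|\nu\|_g^2=\|\nu^L\|^2_{g(\cdot/L)} .
\end{equation}
By Lemma \ref{phistar}, $\varphi_*^L\to f_0$ locally uniformly on $(0,\infty)$.

We need three more facts when $H<\frac12$. First, $1/g=1/g_0+1/g_\infty$, so the reciprocal of $L^{1-2H}g(\xi/L)$ is $1/g_0(\xi)+1/g_\infty(\xi/n)$. Minimising at each frequency in \eqref{scale} gives
\begin{equation}\label{split}
L\|\nu\|_g^2=\min_{F\in\KK_{g_0}}\big\{\|F\|_{g_0}^2+\|\nu^L-F\|^2_{g_\infty(\cdot/n)}\big\}.
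\end{equation}
Second, $\EE_{g_\infty}(h)=\lambda_Hh^{-1-2H}$. So for $\int h\le1$, H\"older's inequality gives
\begin{equation}\label{holder}
\int f^2\EE_{g_\infty}(h)\ge\lambda_H\Big(\int|f|^q\Big)^{2+2H}.
\end{equation}
When $0<\int|f|^q<\infty$, equality holds exactly for $h=|f|^q/\int|f|^q$.

Third, $\KK_{g_0}=\dot H^{1/2-H}(\R)$ embeds compactly in $L^2_{loc}$, and $\chi(|\cdot|/r)F\to F$ in this space as $r\to\infty$. The last convergence holds because these multipliers have a finite operator norm independent of $r$, and $C_c^\infty$ is dense.

\emph{Step 1. The constant is positive and finite.}
Let $H>\frac12$. Then $\EE_g(h)\le C\min(h^{-1},h^{-1-2H})$. So \eqref{Kplus} is finite for $h$ proportional to $x^{-3/4}$ on $(0,1]$ and to $x^{-1/2-H}$ on $(1,\infty)$. Every competitor satisfies $h\le2$ on at least half of $(1,2)$, so $K_H>0$.

Let $H<\frac12$. The choice $F=-(1-\chi)f_0$ gives a finite value in \eqref{Kminus}. If $K_H$ were zero, both $F$ and $f_0+F$ would tend to zero in measure on $(1,2)$ along a minimising sequence, which is impossible.

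\emph{Step 2. $\liminf n^\beta D_n(\varphi_*)^2\ge K_H$.}
Let $\mu_n$ have at most $n$ atoms $u_{n,j}\ge0$. Pass to a subsequence along which $n^\beta\|\mu_n-\varphi_*\|_g^2$ has a finite limit $K$ and $\pi_n=n^{-1}\sum_j\delta_{u_{n,j}/L}$ converges vaguely. Let $h$ be the density of the absolutely continuous part of the limit. Then $\int h\le1$.

If $H>\frac12$, then $L=n$, and \eqref{scale} and Proposition \ref{lower} give
\begin{equation}\label{chainplus}
K\ge\int_0^\infty f_0^2\,\EE_g(h)\ge K_H .
\end{equation}

If $H<\frac12$, let $F_n$ be the minimiser in \eqref{split} for $\nu=\mu_n-\varphi_*$. Along a further subsequence, $F_n\to F$ weakly in $\KK_{g_0}$ and strongly in $L^2_{loc}$. Put $\nu_n=\mu_n^L-\varphi_*^L-F_n$. By \eqref{dual}, $\nu_n\to0$ as distributions. On $(-\infty,0)$ we have $\nu_n=-F_n$, so $F$ vanishes there. Apply Proposition \ref{lower} with $\varphi_n=\varphi_*^L+F_n$, and then \eqref{holder}:
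\begin{equation}\label{chainminus}
K\ge\|F\|_{g_0}^2+\int_0^\infty(f_0+F)^2\,\EE_{g_\infty}(h)\ge K_H .
\end{equation}

\emph{Step 3. $\limsup n^\beta D_n(\varphi_*)^2\le K_H$.}
Fix $\eta,\eps\in(0,1)$ and write $\varphi_*=\varphi_{\le\eps L}+\psi_n+\varphi_{>L/\eps}$. By Lemma \ref{ends},
\begin{equation}\label{tails}
n^\beta D_{2\eta n}(\varphi_*-\psi_n)^2\le C_\eta\,\eps^{|2H-1|}.
\end{equation}
The functions $\psi_n^L$ are supported in $J=[0,2/\eps]$. They converge uniformly to $\omega f_0$, where $\omega=\chi_{1/\eps}-\chi_\eps$ takes values in $[0,1]$.

If $H>\frac12$, apply Proposition \ref{upper} to $\psi_n^L$, with any competitor $h$ in \eqref{Kplus}. By \eqref{scale},
\[
\limsup n^\beta D_{(1+\eta)n}(\psi_n)^2\le K_H+\eta .
\]

If $H<\frac12$, take a competitor $F$ in \eqref{Kminus} and put $F_\eps=\chi_{1/\eps}F$. Apply Proposition \ref{upper} to $\psi_n^L+F_\eps$, with $\gamma=g_\infty$ and with the $h$ that gives equality in \eqref{holder}. By \eqref{split},
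\[
\limsup n^\beta D_{(1+\eta)n}(\psi_n)^2\le\|F_\eps\|_{g_0}^2+\lambda_H\Big(\int_0^\infty|\omega f_0+F_\eps|^q\Big)^{2+2H}+\eta .
\]
As $\eps\to0$, we have $F_\eps\to F$ in $\KK_{g_0}$. Also $|\omega f_0+F_\eps|^q\le|f_0+F|^q+|\chi_\eps f_0|^q$, and the integral of the last term tends to $0$ because $(H+\frac12)q<1$.

In both cases, combine these bounds with \eqref{tails}, let $\eps\to0$, and optimise over the competitor. This gives $\limsup n^\beta D_{(1+3\eta)n}(\varphi_*)^2\le K_H+\eta$. Since $\eta$ is arbitrary and $D_N$ is monotone in $N$, Step 3 follows. Thus $D_n:=D_n(\varphi_*)$ satisfies $D_n^2\sim K_Hn^{-\beta}$.

\emph{Step 4. The two constraints.}
By \eqref{pyth}, $V_n-V_\infty\ge D_n^2$. Conversely, take $n$ points that achieve the error $(1+o(1))D_n$. Add the points $k/p$, $0\le k\le p^2$, where $p=\lfloor n^{1/3}\rfloor$. Let $\mu_n$ be the orthogonal projection of $\varphi_*$ on the span of the Dirac masses at all these points.

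The sequence $(\varphi_*-\mu_n)/D_n$ is bounded in $\KK_+$ and orthogonal to the masses $\delta_{k/p}$. Since $u\mapsto\delta_u$ is continuous, it converges weakly to zero. Hence $\ell_0(\mu_n)=o(D_n)$ and $\ell_1(\mu_n)=1+o(D_n)$. Changing the weights at $0$ and $1$ by $o(D_n)$ makes $\mu_n$ admissible. By \eqref{pyth},
\[
V_{n+p^2+1}-V_\infty\le(1+o(1))D_n^2 .
\]
As $p^2=o(n)$ and $V_n$ is monotone, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
(1) Let $\pi$ be a vague limit point of $(\pi_n)$, and let $h$ be the density of its absolutely continuous part. Step 2 above applies with $K=K_H$. So equality holds throughout \eqref{chainplus} or \eqref{chainminus}.

Suppose that $H>\frac12$. Then $h$ is a minimiser, and $\int h=1$ because $\EE_g$ is strictly decreasing. The left side of \eqref{poisson} is positive and strictly concave in $h$, so $\EE_{\gamma_a}$ is strictly convex. By \eqref{mix}, $\EE_g$ is strictly convex too, and the minimiser is unique. It is positive a.e. Perturbing it by bounded functions of integral zero, on sets where $x$ and $h(x)$ stay in compact subsets of $(0,\infty)$, shows that $f_0^2\EE_g'(h)$ is a.e.\ constant.

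Suppose that $H<\frac12$. Then $F$ is a minimiser. Moreover $f_0+F\ne0$, because $F\in L^2(0,1)$ and $f_0\notin L^2(0,1)$. Equality in \eqref{holder} gives $h=|f_0+F|^q/\int|f_0+F|^q$.

In both cases $\int h=1$, while $\pi$ has mass at most one. So $\pi=h\,\dif x$, no mass escapes, and the convergence is weak.

(2) Fix a non-zero $\psi\ge0$ in $C_c^\infty(1,2)$. If $r$ is small enough or large enough, Lemma \ref{phistar} gives $|\varphi_*(\psi(\cdot/r))|\ge cr^{1/2-H}$. Also $\|\psi(\cdot/r)\|^2_{1/g}\le Cr^{-2H}(1+r^2)$. So if $\mu$ has no atom in $(r,2r)$, then \eqref{dual} gives
\[
\|\mu-\varphi_*\|_g^2\ge\frac{cr}{1+r^2}.
\]
Take $r=n^{-1/2}$. A progression of $n$ terms that meets both $(r,2r)$ and $(2r,4r)$ has step less than $3r$, so it misses $(3\sqrt n,6\sqrt n)$. Thus one of these three intervals contains no atom. By \eqref{pyth}, $V_n^{eq}-V_\infty\ge cn^{-1/2}$.

For the upper bound, let $p=\lfloor\sqrt n\rfloor$ and use the grid $\{k/p:0\le k<n\}$. Apply $\Pi^*$ to each $\varphi_{[r]}$ with $r=2^j/p$, $j\ge1$ and $2^{j+1}<n$. By \eqref{interp} and \eqref{piece}, the errors are at most $Cr^{-H}p^{-H-1/2}$, and their sum is at most $Cp^{-1/2}$. By Lemma \ref{ends}, the rest of $\varphi_*$ has norm at most $Cp^{-1/2}$. Since $\ell_0$ and $\ell_1$ are continuous, changing the weights at $0$ and $1$ by $O(p^{-1/2})$ gives an admissible measure. By \eqref{pyth}, $V_n^{eq}-V_\infty\le C/p$.
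\end{proof}

\begin{thebibliography}{99}
\bibitem{KL} Kleptsyna M L, Le Breton A. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. Stat Inference Stoch Process, 2002, 5: 229--248.
\bibitem{HN} Hu Y, Nualart D. Parameter estimation for fractional Ornstein--Uhlenbeck processes. Statist Probab Lett, 2010, 80: 1030--1038.
\bibitem{CZ} Chen Y, Zhou H. Parameter estimation for an Ornstein--Uhlenbeck process driven by a general Gaussian noise. Acta Math Sci, 2021, 41: 573--595.
\bibitem{BEO} Belfadli R, Es-Sebaiy K, Ouknine Y. Parameter estimation for fractional Ornstein--Uhlenbeck processes: non-ergodic case. Frontiers in Science and Engineering, 2011, 1: 1--16.
\bibitem{EEO} El Machkouri M, Es-Sebaiy K, Ouknine Y. Least squares estimator for non-ergodic Ornstein--Uhlenbeck processes driven by Gaussian processes. J Korean Statist Soc, 2016, 45: 329--341.
\bibitem{Tan} Tanaka K. Maximum likelihood estimation for the non-ergodic fractional Ornstein--Uhlenbeck process. Stat Inference Stoch Process, 2015, 18: 315--332.
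\bibitem{TXY} Tanaka K, Xiao W, Yu J. Maximum likelihood estimation for the fractional Vasicek model. Econometrics, 2020, 8(3): 32.
\bibitem{EAA} Es-Sebaiy K, Alazemi F, Al-Foraih M. Least squares type estimation for discretely observed non-ergodic Gaussian Ornstein--Uhlenbeck processes. Acta Math Sci, 2019, 39: 989--1002.
\bibitem{WY} Wang X, Yu J. Double asymptotics for explosive continuous time models. J Econometrics, 2016, 193: 35--53.
\bibitem{JPXYY} Jiang H, Pan Y, Xiao W, Yang Q, Yu J. Asymptotic theory for explosive fractional Ornstein--Uhlenbeck processes. Electron J Stat, 2024, 18(2).
\bibitem{Lu} Lu Y. Parameter estimation of non-ergodic Ornstein--Uhlenbeck processes driven by general Gaussian processes. arXiv:2207.13355, 2022.
\bibitem{SY1} Sacks J, Ylvisaker D. Designs for regression problems with correlated errors. Ann Math Statist, 1966, 37: 66--89.
\bibitem{SY3} Sacks J, Ylvisaker D. Designs for regression problems with correlated errors III. Ann Math Statist, 1970, 41: 2057--2074.
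\bibitem{Rit} Ritter K. Asymptotic optimality of regular sequence designs. Ann Statist, 1996, 24: 2081--2096.
\bibitem{Ste} Stein M L. Predicting integrals of stochastic processes. Ann Appl Probab, 1995, 5: 158--170.
\bibitem{PT} Pipiras V, Taqqu M S. Integration questions related to fractional Brownian motion. Probab Theory Related Fields, 2000, 118: 251--291.
\bibitem{TWW} Traub J F, Wasilkowski G W, Wo\'zniakowski H. Information-Based Complexity. Academic Press, 1988.
\bibitem{CK} Cohn H, Kumar A. Universally optimal distribution of points on spheres. J Amer Math Soc, 2007, 20: 99--148.
\bibitem{Wah} Wahba G. On the regression design problem of Sacks and Ylvisaker. Ann Math Statist, 1971, 42: 1035--1053.
\end{thebibliography}
\end{document}
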